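# A Short Proof of Linear Convergence for the Projected Riemannian Subgradient Method on the Grassmannian

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgradient methods on the Grassmannian are a standard tool in robust subspace and dictionary learning. Zhu, Ding, Tsakiris, Robinson and Vidal proved that such a method, run with geometrically diminishing step sizes, converges linearly under a Riemannian regularity condition (RRC). Existing proofs first show that passing to the polar factor of the update does not increase the error, using either von Neumann's trace inequality or the Hoffman–Wielandt theorem. We prove the full theorem, with the same constants, without this step. Each principal angle of the new iterate is bounded directly by the Cauchy–Schwarz inequality, and the bounds are added. We also give a short verification of the RRC for Dual Principal Component Pursuit (DPCP), which improves the original constant by the square root of the codimension.

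## 1 Introduction

Non-smooth problems on the Grassmannian $\mathbb G(c,D)$, the set of $c$-dimensional subspaces of $\mathbb R^D$, arise in robust subspace recovery [5, 11] and dictionary learning [1]. A natural algorithm moves an orthonormal basis against a Riemannian subgradient and then orthonormalizes the result. The main theorem of Zhu et al. [13, Theorem 1] states that, under the RRC, this algorithm converges at an R-linear rate when its step sizes decay geometrically.

In Euclidean space, results of this kind go back to Goffin [6] and Shor [10]; see also [4, 7]. One expands the squared error after a step and shows by induction that the iterates stay in a shrinking ball. The argument carries over to the sphere, where orthonormalization merely rescales a vector (see [12] for a recent treatment). For $c>1$, however, orthonormalization mixes the columns, and controlling its effect is the only real difficulty.

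Two ways of doing so are known to us. The proof in [13] takes the singular value decomposition (SVD) of the update, selects its polar factor as the next iterate, and compares the two matrices by von Neumann's trace inequality. Li et al. [9, Lemma 1] use the SVD and the Hoffman–Wielandt theorem to identify the polar factor with the projection onto the convex hull of the Stiefel manifold, and then use the non-expansiveness of convex projections. Both arguments control a particular *basis* of the new subspace, although the theorem concerns only the *subspace*. The recent method of [3] avoids orthonormalization, but it is a different algorithm, and its analysis again uses polar factors.

This paper contributes the following.

- We prove the theorem of [13] (Theorem 1) without factoring the update or choosing a special basis for its span. No matrix inequality or convex analysis is needed. The polar factor lemma is replaced by the scalar inequality
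$$t^2+1-2t\cos\phi\ \ge\ 2t(1-\cos\phi)\ \ge\ 2(1-\cos\phi),\qquad t\ge1,$$
applied once to each principal angle $\phi$. The surrounding induction is the classical one of [6, 10]. The complete proof is in §A.

- We give a short proof of the second result of [13], that DPCP satisfies the RRC (Theorem 2), with a constant larger by a factor of $\sqrt c$. The proof is in §B and is independent of §A.

## 2 Background and Notation

Let $1\le c<D$, let $\mathbb O(c,D)=\{B\in\mathbb R^{D\times c}:B^\top B=I\}$, and write $\mathbb O(c)$ for the orthogonal group. We use $\|\cdot\|$ for the Euclidean norm of a vector, and set $\langle A,B\rangle=\operatorname{trace}(A^\top B)$. The problem of interest is
$$\underset{B\in\mathbb O(c,D)}{\text{minimize}}\ f(B),$$
where $f:\mathbb R^{D\times c}\to\mathbb R$ is locally Lipschitz and $f(BQ)=f(B)$ for $Q\in\mathbb O(c)$.

For $A,B\in\mathbb O(c,D)$, the cosines of the principal angles $\phi_1,\dots,\phi_c\in[0,\pi/2]$ are by definition the singular values of $A^\top B$ [2]. That is, there are orthonormal bases $\{v_i\}$ and $\{w_i\}$ of $\mathbb R^c$ with
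$$A^\top Bv_i=\cos(\phi_i)\,w_i. \tag{1}$$
The angles depend only on the two spans, and so does the distance used in [13]:
$$\operatorname{dist}^2(A,B):=\sum_{i=1}^c2(1-\cos\phi_i)=\min_{Q\in\mathbb O(c)}\|B-AQ\|_F^2. \tag{2}$$
The two expressions agree because $\|B-AQ\|_F^2=2c-2\sum_i\cos(\phi_i)\langle w_i,Qv_i\rangle$ is smallest when $Qv_i=w_i$. We write $\mathcal P_A(B)=AQ$ for a minimizing $Q$, so that $\|B-\mathcal P_A(B)\|_F=\operatorname{dist}(A,B)$.

A Riemannian subgradient at $B$ is an element $G$ of $(I-BB^\top)\partial f(B)$, where $\partial f$ is the Clarke subdifferential. The convergence proof uses only the tangency relation $B^\top G=0$, so it applies equally to the variants of this definition in [13].

## 3 Projected Riemannian Subgradient Method

We recall the regularity condition (§3.1) and the algorithm (§3.2) from [13], and then state the convergence theorem (§3.3).

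### 3.1 The Riemannian Regularity Condition

**Definition 1** ([13]). *Let $\alpha,\epsilon>0$ and $B^\star\in\mathbb O(c,D)$. The function $f$ satisfies the $(\alpha,\epsilon,B^\star)$-RRC if each $B\in\mathbb O(c,D)$ with $\operatorname{dist}(B,B^\star)\le\epsilon$ admits a Riemannian subgradient $\mathcal G(B)$ for which*
$$\langle B-\mathcal P_{B^\star}(B),\,\mathcal G(B)\rangle\ \ge\ \alpha\operatorname{dist}(B,B^\star). \tag{3}$$

As in [13], we assume that
$$\xi:=\sup\{\|\mathcal G(B)\|_F:\operatorname{dist}(B,B^\star)\le\epsilon\}<\infty. \tag{4}$$
Applying Cauchy–Schwarz to (3) at any $B$ with $0<\operatorname{dist}(B,B^\star)\le\epsilon$ gives $\alpha\le\xi$.

### 3.2 The Method on the Grassmannian

---

**Algorithm 1** Projected Riemannian subgradient method [13]

**Input:** $B_0\in\mathbb O(c,D)$ and step sizes $\mu_k>0$.

**For** $k=0,1,\dots$, with $\mathcal G(B_k)$ as in Definition 1:

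1. Set $Y_k=B_k-\mu_k\mathcal G(B_k)$.
2. Let $B_{k+1}$ be any orthonormal basis of $\operatorname{Span}(Y_k)$.

---

Since $B_k^\top\mathcal G(B_k)=0$, Pythagoras' theorem gives
$$\|Y_kv\|^2=\|v\|^2+\mu_k^2\|\mathcal G(B_k)v\|^2\ \ge\ \|v\|^2\qquad\text{for all }v\in\mathbb R^c. \tag{5}$$
In particular $Y_k$ has rank $c$, so $B_{k+1}\in\mathbb O(c,D)$.

### 3.3 Convergence Analysis

We state the theorem in the stronger form given in the supplement of [13], where $r$ may be any upper bound on the initial error that does not exceed $\epsilon$. The version in the main text of [13] is the case $r=\operatorname{dist}(B_0,B^\star)$.

**Theorem 1** ([13, Theorem 1]). *Let $f$ satisfy the $(\alpha,\epsilon,B^\star)$-RRC, and let $r>0$ be such that $\operatorname{dist}(B_0,B^\star)\le r\le\epsilon$. Run Algorithm 1 with $\mu_k=\mu_0\beta^k$, where*
$$0<\mu_0\le\frac{\alpha r}{2\xi^2}\qquad\text{and}\qquad \underline\beta:=\sqrt{1-\frac{2\alpha\mu_0}{r}+\frac{\mu_0^2\xi^2}{r^2}}\ \le\ \beta<1. \tag{6}$$
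*Then $\operatorname{dist}(B_k,B^\star)\le r\beta^k$ for every $k\ge0$.*

The proof in §A has a simple geometric meaning. Put $U=\mathcal P_{B^\star}(B_k)$. The quantity $\|Y_k-U\|_F^2$ equals $\sum_i\|Y_kv_i-Uv_i\|^2$ for every orthonormal basis $\{v_i\}$, and we use the basis that defines the principal angles $\phi_i$ of the *next* iterate. The unit vector $Uv_i$ then makes the angle $\phi_i$ with the new subspace. The vector $Y_kv_i$ lies in that subspace and has length at least one. The two are therefore at least as far apart as the endpoints of a chord subtending $\phi_i$ on the unit circle. By (2), the squares of these chords add up to the new squared error.

The bound on $\mu_0$ in (6) is used only through its consequence $2\alpha\mu_0\le r$. When $\xi^2\ge2\alpha^2$, one may therefore also take $\mu_0=\alpha r/\xi^2$, which gives the classical Euclidean rate $\sqrt{1-\alpha^2/\xi^2}$ [6, 10]. Moreover, (3) is used only at the iterates, as the dictionary learning application in [13] requires.

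## 4 Application: DPCP for Robust Subspace Learning

Let the inliers $\mathcal X=[x_1\ \cdots\ x_N]$ span a subspace $\mathcal S\subset\mathbb R^D$ of codimension $c$, and let $o_1,\dots,o_M$ be outliers. DPCP [11, 13] seeks an orthonormal basis $S^\perp$ of $\mathcal S^\perp$ by minimizing
$$f(B)=\sum_{j=1}^N\|B^\top x_j\|+\sum_{j=1}^M\|B^\top o_j\|.$$
Set $\operatorname{sign}(z)=z/\|z\|$ for $z\ne0$ and $\operatorname{sign}(0)=0$. This is a subgradient of the Euclidean norm, and it gives the Riemannian subgradient $\mathcal G=\mathcal G_{\mathcal X}+\mathcal G_{\mathcal O}$ used in [13], where
$$\mathcal G_{\mathcal X}(B)=(I-BB^\top)\sum_{j=1}^N x_j\operatorname{sign}(B^\top x_j)^\top$$
and $\mathcal G_{\mathcal O}$ is the corresponding sum over the outliers. The data enter through two statistics:
$$\eta_{\mathcal O}=\frac1M\sup_{B\in\mathbb O(c,D)}\|\mathcal G_{\mathcal O}(B)\|_F,\qquad c_{\mathcal X,\min}=\frac1N\min_{b\in\mathcal S,\ \|b\|=1}\|\mathcal X^\top b\|_1 .$$

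**Theorem 2.** *Let $\epsilon>0$ satisfy $\epsilon^2<2\big(1-M\eta_{\mathcal O}/(Nc_{\mathcal X,\min})\big)$. With the subgradient $\mathcal G$ above, $f$ satisfies the $(\alpha,\epsilon,S^\perp)$-RRC for*
$$\alpha=\frac{(1-\epsilon^2/2)Nc_{\mathcal X,\min}-M\eta_{\mathcal O}}{\sqrt2}.$$
*In addition, $\|\mathcal G(B)\|_F\le\sqrt N\|\mathcal X\|_2+M\eta_{\mathcal O}$ on $\mathbb O(c,D)$, where $\|\mathcal X\|_2$ is the spectral norm.*

Theorem 2 of [13] has $\sqrt{2c}$ in place of $\sqrt2$. Its proof uses a cosine–sine decomposition of $B$ and estimates everything through the largest principal angle. The proof in §B works with a single Frobenius norm, which avoids both the decomposition and the loss of $\sqrt c$. Together with Theorem 1, it gives R-linear convergence to $\mathcal S^\perp$ from any initial point within distance $\epsilon$.

## 5 Conclusion and Discussion

Linear convergence under the RRC follows from the definition of principal angles, Pythagoras' theorem and the Cauchy–Schwarz inequality. We close with two comments on the scope of the argument.

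**Other updates.** The bound $\operatorname{dist}(B_{k+1},U)\le\|Y_k-U\|_F$ in §A uses nothing about $Y_k$ except that $\|Y_kv\|\ge\|v\|$ for all $v$. It therefore holds for every tangent step, including stochastic and incremental ones.

**Other manifolds.** The argument is short because the error depends only on the span of the iterate. On the Stiefel manifold the choice of basis matters, and our argument does not replace the polar factor lemma of [9] there.

# Supplementary Material

## A Proof of Theorem 1

Put $r_k=r\beta^k$. Then $\mu_k/r_k=\mu_0/r$, so (6) and $\alpha\le\xi$ give $2\alpha\mu_k\le r_k$. The claim holds for $k=0$. Assume that $\delta:=\operatorname{dist}(B_k,B^\star)\le r_k$. Since $r_k\le\epsilon$, both (3) and (4) apply at $B_k$.

Let $U=\mathcal P_{B^\star}(B_k)$, and take $\phi_i$ and $v_i$ from (1) for the pair $(B_{k+1},U)$, so that $\|B_{k+1}^\top Uv_i\|=\cos\phi_i$. The vector $Y_kv_i$ lies in $\operatorname{Span}(B_{k+1})$, and by (5) its length $t_i$ is at least $1$. By Cauchy–Schwarz,
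$$\langle Y_kv_i,Uv_i\rangle=\langle B_{k+1}^\top Y_kv_i,\ B_{k+1}^\top Uv_i\rangle\le t_i\cos\phi_i,$$
and therefore
$$\|(Y_k-U)v_i\|^2\ \ge\ t_i^2+1-2t_i\cos\phi_i\ \ge\ 2t_i(1-\cos\phi_i)\ \ge\ 2(1-\cos\phi_i).$$
Sum over $i$, then expand the square using (3) and (4):
$$\operatorname{dist}^2(B_{k+1},B^\star)\ \le\ \|B_k-U-\mu_k\mathcal G(B_k)\|_F^2\ \le\ \delta(\delta-2\alpha\mu_k)+\mu_k^2\xi^2 .$$
Since $\delta(\delta-2\alpha\mu_k)\le\delta(r_k-2\alpha\mu_k)\le r_k(r_k-2\alpha\mu_k)$, the right side is at most $\underline\beta^2r_k^2\le r_{k+1}^2$. This completes the induction. $\square$

## B Proof of Theorem 2

Fix $B$ with $\delta:=\operatorname{dist}(B,S^\perp)\le\epsilon$. Put $U=\mathcal P_{S^\perp}(B)$ and $W=(I-BB^\top)U$, and let $\Pi=I-UU^\top$ be the orthogonal projector onto $\mathcal S$. Both $\|W\|_F^2$ and $\|\Pi B\|_F^2$ equal
$$s^2:=c-\|B^\top U\|_F^2=\sum_i(1-\cos^2\phi_i)\ \ge\ \sum_i(1-\cos\phi_i)=\delta^2/2,$$
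where the $\phi_i$ are the principal angles between $B$ and $U$. By tangency,
$$\langle B-U,\mathcal G(B)\rangle=-\langle W,\mathcal G_{\mathcal X}(B)\rangle-\langle W,\mathcal G_{\mathcal O}(B)\rangle. \tag{7}$$

**Outliers.** Cauchy–Schwarz gives $\langle W,\mathcal G_{\mathcal O}(B)\rangle\le M\eta_{\mathcal O}\,s$.

**Inliers.** Let $z_j=B^\top x_j$ and $e_j=\operatorname{sign}(z_j)$. Since $U^\top x_j=0$, we have $W^\top x_j=-U^\top Bz_j$. Every unit vector $e$ satisfies $\langle Be,Ue\rangle=1-\frac12\|(B-U)e\|^2\ge1-\epsilon^2/2>0$. Hence
$$-\langle W,\mathcal G_{\mathcal X}(B)\rangle=\sum_j\|z_j\|\,\langle Be_j,Ue_j\rangle\ \ge\ (1-\epsilon^2/2)\sum_j\|z_j\|.$$
The last sum is bounded by an inequality of Lerman et al. [8, (A.5)], which we reprove. Let $b_i$ be the columns of $B$, and let $|z_j|$ denote the entrywise absolute value. The triangle inequality and $\mathcal X^\top b_i=\mathcal X^\top\Pi b_i$ give
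$$\sum_j\|z_j\|\ \ge\ \Big\|\sum_j|z_j|\Big\|=\Big(\sum_i\|\mathcal X^\top\Pi b_i\|_1^2\Big)^{1/2}\ \ge\ Nc_{\mathcal X,\min}\|\Pi B\|_F=Nc_{\mathcal X,\min}\,s .$$

Substituting into (7), and noting that $\alpha>0$ by the assumption on $\epsilon$, we obtain
$$\langle B-U,\mathcal G(B)\rangle\ \ge\ \sqrt2\,\alpha s\ \ge\ \alpha\delta,$$
which is (3).

Finally, for any $B\in\mathbb O(c,D)$, the matrix $E$ with rows $\operatorname{sign}(B^\top x_j)^\top$ has $\|E\|_F\le\sqrt N$. Thus $\|\mathcal G(B)\|_F\le\|\mathcal XE\|_F+M\eta_{\mathcal O}\le\sqrt N\|\mathcal X\|_2+M\eta_{\mathcal O}$. $\square$
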